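# A Constant-Factor Approximation Algorithm for Dynamic Connected Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Connected Facility Location* over $T$ periods. In each period $t$ a solution opens facilities in a graph $G$, assigns the demands to them, and joins them by a Steiner tree whose cost is scaled by $M_t$. A facility is a copy of a data object, so it must be shipped through $G$ from a facility of the previous period, at a price of $D$ per unit length. The opening costs, the demands and $M_t$ may change arbitrarily between periods. The edge costs and $D$ stay fixed, and the whole input is known in advance.

We give a deterministic polynomial-time algorithm whose approximation ratio is an absolute, though large, constant. To our knowledge it is the first constant-factor algorithm for this problem. When every $M_t$ is 0, the guarantee holds against the natural linear programming relaxation. Our main tool is a constant-factor rounding algorithm for priority Steiner tree instances in which every priority level preserves distances. We also consider many unit-size objects sharing the memories of $n$ nodes. For feasible instances we give a randomized algorithm with cost $O(OPT)$ that places $O(U+\log nT)$ objects in a memory of capacity $U$.

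**Keywords:** Approximation algorithms, Connected facility location, Data management, Priority Steiner trees, LP rounding.

## 1 Introduction

In *Connected Facility Location* (ConFL), one opens facilities, assigns clients to them, and pays $M$ times the cost of a Steiner tree on the open facilities. Swamy and Kumar [23] gave a primal-dual 8.55-approximation algorithm, and the ratio was subsequently improved [12, 13].

The first application they discuss is the data management problem of Krick, Räcke and Westermann [17]. A facility is a copy of an object, and its opening cost is the price of storage. Reads go to the nearest copy, and writes are multicast along the tree. This model fixes one placement for all time. When workloads and storage prices change, the placement should change too, and then the cost of making new copies ties the periods together.

We call the resulting problem *Dynamic Connected Facility Location* (DConFL). The input is a connected graph $G=(V,E)$ on $n$ vertices with edge costs $c_e\ge0$, a vertex $v$ holding the initial copy, and a copying price $D>0$. For each period $t=1,\dots,T$ it lists opening costs $f_i^t\in[0,\infty]$, not all infinite, demands $d_j^t\ge0$, and a parameter $M_t\ge0$. We write $c_{ij}$ for distance in $G$, and $c(j,F)=\min_{i\in F}c_{ij}$.

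Put $F_0=\{v\}$. For each period, a solution specifies a nonempty set $F_t$ of facilities, a Steiner tree $S_t$ on $F_t$, and an edge set $R_t$ that links every vertex of $F_t$ to some vertex of $F_{t-1}$. The goal is to minimize

$$\sum_{t=1}^T\Big(\sum_{i\in F_t}f_i^t+\sum_j d_j^t\,c(j,F_t)+M_t\,c(S_t)+D\,c(R_t)\Big).$$

ConFL is the case of one period and negligible $D$.

**The Read-Only Problem.** We call the case where all $M_t=0$ the *read-only* problem. It holds most of the difficulty. A copy can travel either way along an edge but only forward in time, so this is a directed Steiner tree problem in a time-expanded graph. The general polynomial-time algorithm for directed Steiner trees [7] gives a ratio of only $(nT)^\epsilon$.

**Applications and Previous Work.** Without storage costs, DConFL is an offline form of *file allocation*, for which $O(\log n)$-competitive online algorithms are known [3, 6].

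The trade-off between storing and shipping was studied by Papadimitriou, Ramanathan and Rangan [21] for content delivery. In the *dynamic servers* problem of Charikar, Halperin and Motwani [8], storage has one price, there are no writes, and a copy must be brought to every request. They obtain logarithmic guarantees in general metrics and a constant offline guarantee on the line; see also [16]. Recent work treats online replication with node-dependent storage prices and a uniform transfer cost [24], and multi-period replica placement with query, replication and storage costs [25].

Other time-dependent location models charge for leases [20] or for reassigning clients [1], and do not ship facilities along shared trees. Baev, Rajaraman and Swamy [5] treat static placement with memory capacities.

**Our Results.** We give a deterministic polynomial-time constant-factor approximation algorithm for DConFL (Theorem 4.2). The ratio does not depend on $n$, on $T$, or on how the opening costs, demands and $M_t$ vary. For the read-only problem we show that the natural LP has constant integrality gap (Theorem 3.8).

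In the *priority Steiner tree* problem, we have nested graphs, and each terminal must reach the root inside a prescribed one. The general problem has a logarithmic approximation [9] and is $\Omega(\log\log n)$-hard under a standard complexity assumption [11]. We give a 120-approximation when each of the nested graphs preserves distances (Theorem 3.3).

Since the opening costs are arbitrary, they can absorb Lagrange multipliers. This lets us meet bounds on the number of facilities in expectation, up to a constant factor. It also lets us meet memory capacities for unit-size objects, up to a constant factor and an additive logarithm (Section 5).

All results are offline, and all assume that $c$ and $D$ do not change over time. We have not tried to optimize the constants.

**Our Techniques.** The obvious strategy serves requests in time order, each from the nearest earlier copy. This is the greedy online Steiner tree algorithm [14]. Its analysis loses a logarithm because one part of the optimum can be charged at every distance scale.

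We prevent this by first marking a family of balls whose radii are paid for by the LP. When a request costs $\lambda$ to connect, its LP flow must cross marked balls of total radius $\Omega(\lambda)$ that our network has not entered. We extend the network into these balls and charge everything to them. No ball is charged twice.

This places a copy near each client at *some earlier* time. The client needs one in its own period, and a client with small demand cannot pay to keep a copy alive. So we solve a facility location problem to place a copy near each client at *some later* time as well. We then show that any network can be augmented, at a constant factor in cost, so that every period between two nearby copies is covered nearby.

Finally, we handle writes by cutting the horizon into blocks that hand over a single copy. Each block is either a ConFL instance or nearly read-only.

**Previous Work on Related Techniques.** Spending a multiple of a connection cost on behalf of future requests is an idea found in [8] and [4]. Our marking rule is in the spirit of the radii of Mettu and Plaxton [19] and the clustering in [23]. We use the filtering of [22]. We also use the Jain–Vazirani algorithm [15], adapted to priorities as in [18]. The potential in Lemma 3.7 resembles those used for light spanners [10]. Grouping writes into phases of total weight about $D$ is familiar from file allocation [3].

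## 2 A Linear Programming Relaxation

By scaling $c$, the demands and the $M_t$, we may assume $D=1$. Sections 2 and 3 concern the read-only problem.

The *time-expanded graph* $X$ has vertices $(i,s)$ for $i\in V$ and $0\le s\le T$. We call $\tau(i,s)=s$ the *layer* of the vertex. Each layer carries a copy of $G$. If $f_i^t<\infty$, a *period-$t$ edge* $e_i^t$ of length $f_i^t$ joins $(i,t-1)$ and $(i,t)$. The root is $o=(v,0)$.

All edges are undirected. We write $\ell_e$ for edge lengths, $\operatorname{dist}$ for distance in $X$, and $|H|$ for the total length of a subg raph $H$. Let $X_s$ be the subgraph induced by layers $0,\dots,s$. Note that $c_{ij}\le\operatorname{dist}((i,s),(j,s'))$.

We assume all lengths are positive. To arrange this, replace zero lengths by a sufficiently small number with polynomially many bits. The slack in the constant of Theorem 3.8 absorbs the change. If the LP value was 0, the output then costs less than any solution of positive cost.

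A path is *forward* if its layers never decrease. A *schedule* is a subgraph in which every vertex is reached from $o$ by a forward path. A schedule $H$ that reaches layer $T$ gives a solution: $F_t$ is read off its period-$t$ edges, and $R_t$ off its edges inside layer $t-1$. The opening and copying costs total at most $|H|$.

**Lemma 2.1** *Let $H$ be a connected subgraph with a distinguished vertex $o'$. For a vertex $x=(i,s)$ of $H$, let $b(x)$ be the least $b$ such that $H\cap X_b$ contains a path from $o'$ to $x$. In polynomial time we can find a subgraph of length at most $|H|$ whose vertices are the points $(i,b(x))$, each reached from $o'$ by a forward path.*

**Proof:** Grow a spanning tree of $H$ by extending it, for increasing $b$, to the component of $o'$ in $H\cap X_b$. If $x'$ is a child of $x$ in this tree, then $b(x')=\max(b(x),\tau(x'))$. Move every vertex $x$ to layer $b(x)$.

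A tree edge inside a layer becomes an edge of the same length inside a layer. An edge between layers collapses to a point if $b(x')=b(x)$. Otherwise $\tau(x)=b(x)$ and $\tau(x')=b(x)+1$, so the edge stays in place and is traversed forward. ■

**Lemma 2.2** *(i) For $a\le b$, moving every vertex to the nearest layer in $[a,b]$ increases no distance. Distances in $X_s$ agree with those in $X$.*

*(ii) If $\tau(x)\le\tau(y)$, then some shortest path from $x$ to $y$ is forward.*

**Proof:** The map in (i) sends each edge to a point or to an edge of the same length within layers $[a,b]$. This gives both claims of (i). For (ii), apply this map with $[a,b]=[\tau(x),\tau(y)]$ to a shortest path, and then apply Lemma 2.1 with $o'=x$. ■

Let $\partial_s(S)$ be the set of edges of $X_s$ with exactly one end in $S$. Below, $i$ ranges over the vertices with $f_i^t<\infty$.

$$\begin{aligned}
\min\quad&\sum_e\ell_ez_e+\sum_{t,j}d_j^t\sum_ic_{ij}x_{ij}^t&&\text{(LP)}\\
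\text{s.t.}\quad&\sum_ix_{ij}^t=1&&\text{for all }j,t\\
&x_{ij}^t\le z_{e_i^t}&&\text{for all }i,j,t\\
&\sum_{i:(i,t-1)\in S}x_{ij}^t\le\sum_{e\in\partial_{t-1}(S)}z_e&&\text{for all }j,t\text{ and }S\subseteq V(X_{t-1})\setminus\{o\}\\
&x,z\ge0.
\end{aligned}$$

Every solution of the read-only problem gives an integral feasible point of the same cost. By max-flow min-cut, the cut constraints say that $z$ supports a flow in $X_{t-1}$ carrying $x_{ij}^t$ units from $o$ to each $(i,t-1)$. Hence (LP) can be solved in polynomial time. Fix an optimal solution, and let $Z$ and $C$ be the first and second terms of its objective.

## 3 A Rounding Algorithm

### 3.1 The Priority Steiner Tree Problem

In this subsection, $X_0\subseteq\dots\subseteq X_T=X$ may be any nested connected graphs with positive edge lengths and a root $o\in X_0$. We require only that distances in each $X_s$ agree with those in $X$.

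We are given capacities $\hat z_e\ge0$ and a list of *requests*. A request is a vertex $q$, a level $s_q$ with $q\in X_{s_q}$, and a radius $r_q\ge0$. For each request, the capacities support a unit flow in $X_{s_q}$ from $o$ to vertices within distance $r_q$ of $q$. We decompose this flow into simple paths.

As in [23], we treat edges as continuous segments. Let $B(q,\rho)$ be the closed ball of radius $\rho$, including interior points of edges. The *mass* of a set $A$ is

$$\mu(A)=\sum_e\hat z_e\cdot\operatorname{length}(A\cap e).$$

#### Algorithm Description

**Marking.** Let $\rho$ run, in increasing order, over the powers of 2 between $\min_e\ell_e/6$ and the diameter of $X$. For each $\rho$, go through the requests $q$. Mark $B(q,\rho)$ if its part outside all previously marked balls has mass at least $\rho/4$.

The *hub* of a marked ball is a vertex of the ball that lies in $X_s$ for the smallest possible $s$.

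**Connecting.** Start with $H=\{o\}$, and take the requests in nondecreasing order of level. Let $\lambda$ be the distance from $q$ to the nearest vertex of $H$. If $\lambda\le24r_q$, do nothing. Otherwise *serve* $q$ as follows.

1. Let $\rho$ be the power of 2 in $[\lambda/6,\lambda/3)$. Call a point *exposed* if it lies in no marked ball of radius at most $\rho$. Follow each flow path of $q$ from its endpoint toward $o$, until it first reaches distance $\rho$ from $q$. Among these subpaths, let $P$ be one with the least exposed length.

2. Walk along $P$. On meeting a marked ball of radius at most $\rho$ that this walk has not yet selected, select it and skip to the last point of $P$ in that ball. Let $B_1,\dots,B_m$ be the selected balls.

3. Add to $H$ shortest paths in $X_{s_q}$ from $H$ to $q$, from $q$ to the hub of $B_1$, and between the hubs of consecutive selected balls.

Step 1 is well defined because $r_q<\rho/4$ and $\operatorname{dist}(q,o)\ge\lambda>\rho$. A ball centered at a vertex meets an edge in at most two intervals, so every step takes polynomial time.

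#### Analysis

**Lemma 3.1** *The radii of the marked balls sum to at most $4\mu(X)$. The path $P$ has exposed length less than $\rho/4$.*

**Proof:** Marking a ball of radius $\rho$ raises the mass of the union of the marked balls by at least $\rho/4$. This proves the first claim.

Once radius $\rho$ has been processed, the exposed part of $B(q,\rho)$ has mass less than $\rho/4$. The subpaths in step 1 lie in this ball, and they carry one unit of flow within the capacities. So their flow-weighted average exposed length is less than $\rho/4$. ■

**Lemma 3.2** *Suppose $q$ is served, and let $\sigma$ be the sum of the radii of $B_1,\dots,B_m$. The hubs of these balls lie in $X_{s_q}$. None of the balls contained a vertex of $H$ beforehand. The length added is at most $30\sigma$.*

**Proof:** Each $B_k$ meets an edge of $X_{s_q}$. Since its center is a vertex, it contains an end of that edge. So its hub lies in $X_{s_q}$.

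Each $B_k$ meets $B(q,\rho)$ and has radius at most $\rho$. It therefore lies within distance $3\rho<\lambda$ of $q$, and contains no vertex of $H$.

The portions of $P$ that the walk does not skip are exposed, apart from their endpoints. So their total length is less than $\rho/4$. A skip moves a distance of at most twice the radius of its ball. The walk starts within $r_q<\rho/4$ of $q$ and ends at distance $\rho$ from $q$. Hence

$$\rho\le\rho/4+\rho/4+2\sigma,$$

and so $\rho\le4\sigma$.

Each hub is within twice the radius of its ball from both ends of the skip. The path from $q$ through the hubs thus has length at most $\rho/2+4\sigma$. Joining $q$ to $H$ costs $\lambda\le6\rho$. By induction $H\subseteq X_{s_q}$, so all these distances are attained inside $X_{s_q}$. The total is at most $6.5\rho+4\sigma\le30\sigma$. ■

**Theorem 3.3** *Suppose every $X_s$ preserves distances. The algorithm returns a connected subgraph $H$ with $|H|\le120\sum_e\ell_e\hat z_e$. For each request $q$, some vertex within distance $24r_q$ of $q$ is connected to $o$ in $H\cap X_{s_q}$.*

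**Proof:** After a ball is selected, its hub belongs to $H$. By Lemma 3.2 it is never selected again, so Lemmas 3.1 and 3.2 give the length bound. Just after $q$ is considered, $H$ is connected, lies in $X_{s_q}$, and has a vertex within $24r_q$ of $q$. ■

Taking all $r_q=0$, and the cheapest capacities that support the flows, gives the 120-approximation for distance-preserving priority Steiner tree.

### 3.2 The General Case

#### 3.2.1 Overview of the algorithm

We return to the time-expanded graph. After clustering the clients of each period, we build schedules $H_1\subseteq H_2\subseteq H_3$. Consider a cluster in period $t$. Phase 1 reaches a nearby vertex in a layer below $t$. Phase 2 reaches a nearby vertex in layer $t$ or above. Phase 3 then provides a nearby period-$t$ edge, which is an open facility.

#### 3.2.2 Details of the algorithm

**Clustering.** For each $j,t$ with $d_j^t>0$, identify the client with the vertex $q=(j,t-1)$. Put $r_q=2\sum_ic_{ij}x_{ij}^t$. Let $N_q$ be the set of $i$ with $f_i^t<\infty$ and $c_{ij}\le r_q$. By Markov's inequality, $\sum_{i\in N_q}x_{ij}^t\ge1/2$.

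In each period, scan the clients by nondecreasing $r_q$. If $N_q$ meets $N_{q'}$ for an existing *center* $q'$ of that period, attach $q$ to $q'$. Otherwise make $q$ a center. Every client $q$ is then within $2r_q$ of its center.

For a center $q$, let $W_q$ be the total demand attached to it, including its own. Let $i_q$ be a cheapest facility in $N_q$, and let $f_q$ be its cost. A center has the smallest radius in its cluster, and the centers of one period have disjoint sets $N_q$. Summing over all centers therefore gives

$$\sum_qW_qr_q\le2C,\qquad\sum_qf_q\le2Z.\tag{1}$$

Call a center *costly* if $f_q\ge r_q$, and *cheap* otherwise.

For each center, keep the LP flow paths that end in $N_q\times\{t-1\}$ and scale them to total value 1. They respect the capacities $\hat z=2z$. They still do so if each path ending at $(i,t-1)$ is extended by the edge $e_i^t$. With these capacities, $\mu(X)=2Z$.

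**Phase 1.** Apply Theorem 3.3 to the centers, with $s_q=t-1$. Turn the result into a schedule using Lemma 2.1.

The vertex promised to $q$ may move to a higher layer, but not beyond $t-1$. By Lemma 2.2(i), it moves no farther from $q$. So the schedule has a vertex $a_q$ with

$$\tau(a_q)<t,\qquad\operatorname{dist}(q,a_q)\le24r_q.\tag{2}$$

For each costly center, add a forward shortest path from $a_q$ to $(i_q,t-1)$, followed by the edge $e_{i_q}^t$. Also add a shortest forward path from $o$ to layer $T$. The result is $H_1$.

**Phase 2.** For a point $p$ of $X$, let $h(p)$ be its distance to the nearest vertex of $H_1$. We set up a facility location instance whose clients are the cheap centers. Each vertex $y$ is a site with opening cost $h(y)$. Site $y$ is *eligible* for a center $q$ of period $t$ if $\tau(y)\ge t$. Assigning $q$ to $y$ costs $W_q\operatorname{dist}(q,y)$.

Raise variables $\alpha_q$ together from 0. Center $q$ contributes $W_q\max(0,\alpha_q-\operatorname{dist}(q,y))$ to each eligible site $y$. A site is *paid* once its contributions reach $h(y)$. Stop raising $\alpha_q$ when there is a paid eligible site within distance $\alpha_q$ of $q$. Call this site the *witness* of $q$.

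Two paid sites *conflict* if some center contributes a positive amount to both. Scan the paid sites by nonincreasing layer, and open each one that conflicts with no site already open. Let $y_q$ be the nearest eligible open site to $q$.

For each open site $y$, take a nearest vertex of $H_1$. If that vertex is in a lower layer than $y$, add a forward shortest path from it to $y$. The result is $H_2$.

**Phase 3.** Start with $H=H_2$ and $\rho=\min_e\ell_e$. We proceed in rounds, multiplying $\rho$ by 5 after each one. The last round is the first in which $\rho$ is at least the diameter of $X$.

A *gap* is a triple $(a,b,t)$ such that:

- $a$ and $b$ are vertices of $H_2$ with $\operatorname{dist}(a,b)\le\rho$ and $\tau(a)<t\le\tau(b)$;
- at the start of the round, no period-$t$ edge of $H$ has an end in $B(a,10\rho)$.

Choose a maximal family of gaps whose first vertices are pairwise more than $20\rho$ apart. For each chosen gap, add two forward shortest paths to $H$. The first, its *link*, goes from $a$ to $b$. The second goes from a lowest-layer to a highest-layer vertex of $H_2$ in $B(a,21\rho)$.

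The final $H$ is the schedule $H_3$. We output the corresponding solution.

#### Analysis

**Lemma 3.4** $|H_1|\le293Z$.

**Proof:** Theorem 3.3 accounts for $240Z$. A costly center adds at most $25r_q+f_q\le26f_q$, which sums to at most $52Z$ by (1). The capacities $z$ support a unit flow from $o$ to layer $T$. So by Lemma 2.2(ii), the last path has length at most $Z$. ■

Let $\Phi$ be the total opening cost in Phase 2. Let $\Psi=\sum_qW_q\operatorname{dist}(q,y_q)$, summed over the cheap centers.

**Lemma 3.5** *Every cheap center has an eligible open site, and $\Phi+\Psi\le36Z+360C$.*

**Proof:** We first compare $\Phi+\Psi$ with the $\alpha_q$, following [15]. A center contributes positively to at most one open site. If it does, its contribution and its cost of assignment to that site sum to $W_q\alpha_q$. These contributions pay for $\Phi$.

Consider any other center $q$, with witness $y$. If $y$ is open, it is within $\alpha_q$ of $q$. Otherwise some center $q'$ contributes positively to both $y$ and an open site $y'$ with $\tau(y')\ge\tau(y)$. Then $y'$ is eligible for $q$. The center $q'$ stopped no later than the moment when $y$ was paid, so $\alpha_{q'}\le\alpha_q$. Hence $\operatorname{dist}(q,y')\le3\alpha_q$.

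Thus $\Phi+\Psi\le3\sum_qW_q\alpha_q$. No site is overpaid, so by weak duality $\sum_qW_q\alpha_q$ is at most the cost of any fractional solution of the Phase 2 instance. It remains to exhibit one of cost at most $12Z+120C$.

For a point $p$ with $h(p)>0$, let $y(p)$ be a highest-layer vertex within distance $h(p)$ of $p$, with ties broken in a fixed order. Open the sites with $h(y)=0$ fully. Open every other site $y$ to the extent

$$Y_y=3\int_{\{p\,:\,y(p)=y\}}\frac{d\mu(p)}{h(p)}.$$

Since $h(y(p))\le2h(p)$, the fractional opening cost is at most $6\mu(X)=12Z$.

Now take a cheap center $q=(j,t-1)$. Consider one of its extended flow paths, with flow value $\omega$ and endpoint $y_0=(i,t)$. Going from $q$ to $y_0$ through the edge $e_{i_q}^t$ shows that

$$\operatorname{dist}(q,y_0)\le r_q+f_q+2r_q\le4r_q.$$

By (2), $h_0:=h(y_0)\le28r_q$. If $h_0=0$, assign a fraction $\omega$ of $q$ to $y_0$.

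Otherwise, spread $\omega$ uniformly over the last $h_0/2$ units of length of the path, and assign the share at $p$ to $y(p)$. The path is long enough because it starts at $o\in H_1$. Every such point $p$ satisfies

$$\operatorname{dist}(p,y_0)\le h_0/2\le h(p)\le3h_0/2.$$

So $y_0$ is a candidate for $y(p)$, which makes $y(p)$ eligible. Also $\operatorname{dist}(q,y(p))\le4r_q+2h_0\le60r_q$.

The share at $p$ has density $2\omega/h_0\le3\omega/h(p)$. Since the paths of $q$ respect $\hat z$, the total fraction of $q$ assigned to any site is at most the extent to which it is open. The fractional assignment cost is at most $60\sum_qW_qr_q\le120C$. ■

**Lemma 3.6** *Let $a,b$ be vertices of $H_2$ with $\tau(a)<t\le\tau(b)$. Then $H_3$ has a period-$t$ edge with an end within distance $310\operatorname{dist}(a,b)$ of $a$.*

**Proof:** Consider the round with $\operatorname{dist}(a,b)\le\rho<5\operatorname{dist}(a,b)$. If $(a,b,t)$ is not a gap, we are done.

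Otherwise some chosen gap has its first vertex $a'$ within $20\rho$ of $a$. Both $a$ and $b$ lie in $B(a',21\rho)$. So the second path added for that gap contains a period-$t$ edge. This path has length at most $42\rho$, and both its ends are in $B(a',21\rho)$. It therefore stays within $42\rho$ of $a'$, and within $62\rho$ of $a$. ■

**Lemma 3.7** $|H_3|\le44|H_2|$.

**Proof:** Let $m_\rho$ be the number of gaps chosen in round $\rho$. Each adds length at most $43\rho$, so it suffices to show that $\sum_\rho\rho\,m_\rho\le|H_2|$.

For the analysis we maintain a tree $\Gamma\subseteq H$, made of finitely many closed segments of edges. The invariant is that, at the start of round $\rho$, every vertex of $H_2$ has a path in $H$ of length at most $\rho$ to $\Gamma$. Initially $\Gamma$ is a spanning tree of $H_2$. We show that in round $\rho$ we can shorten $\Gamma$ by $\rho\,m_\rho$ and obtain the invariant for $5\rho$.

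If $m_\rho=0$, leave $\Gamma$ alone. Otherwise let $H^\circ$ denote $H$ at the start of the round.

*Pruning.* Let $\Gamma'$ be a minimal closed subtree of $\Gamma$ such that all of $\Gamma$ is within distance $\rho$ of it, measured along $\Gamma$. Every vertex of $H_2$ has a path in $H^\circ$ of length at most $2\rho$ to $\Gamma'$.

If $\Gamma'$ were a single point, any two vertices of $H_2$ would be joined in $H^\circ$ by a path of length at most $4\rho$. Then there would be no gap. So $\Gamma'$ has $k\ge2$ leaves.

By minimality, a path of length $\rho$ in $\Gamma$ hangs from each leaf of $\Gamma'$. These paths are disjoint, so $|\Gamma'|\le|\Gamma|-k\rho$. Also $\Gamma'$ has fewer than $k$ branch points.

*Exchanging.* The balls $B(a,10\rho)$ of the chosen gaps are disjoint. So at least $m_\rho-k$ of them contain no branch point of $\Gamma'$. We treat these balls one at a time, changing the tree only inside the current ball.

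Let $(a,b,t)$ be the current gap. Join $a$ and $b$ to points $a'$ and $b'$ of $\Gamma'$ by paths in $H^\circ$ of length at most $2\rho$. Together with the link, these form a walk from $a'$ to $b'$. The walk has length at most $5\rho$ and lies in $B(a,3\rho)$.

The tree path from $a'$ to $b'$ must leave $B(a,10\rho)$. Indeed, inside this ball the tree still equals $\Gamma'\subseteq H^\circ$. If the path stayed inside, then $H^\circ$ would join $a$ to $b$ within the ball. It would use a period-$t$ edge there, contrary to the definition of a gap.

Hence the tree path has an arc of length $6\rho$ whose points are at distance strictly between $3\rho$ and $10\rho$ from $a$. Delete the interior of this arc. The arc has no branch point, so exactly two subtrees remain, one containing $a'$ and the other $b'$. Rejoin them by a minimal path contained in the walk. The result is a tree that is shorter by at least $\rho$.

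The total saving in the round is at least $k\rho+\max(0,m_\rho-k)\rho\ge\rho\,m_\rho$. Every point deleted in an exchange is within $3\rho$, along $H$, of a surviving end of its arc. So every vertex of $H_2$ has a path in $H$ of length at most $5\rho$ to the new tree. ■

**Theorem 3.8** *For the read-only problem, the algorithm returns in polynomial time a solution of cost at most $\beta_0(Z+C)$, where $\beta_0=5\cdot10^5$.*

**Proof:** The schedule $H_3$ reaches layer $T$, so the solution is feasible. By Lemmas 3.4 and 3.7, opening and copying cost at most $44(293Z+\Phi)$.

A costly center has an open facility within $r_q$. For a cheap center $q$ of period $t$, put

$$\Delta_q=2\operatorname{dist}(q,y_q)+24r_q.$$

By (2), $h(y_q)\le\operatorname{dist}(q,y_q)+24r_q$. Either $y_q$ was added to $H_2$, or a nearest vertex of $H_1$ to $y_q$ lies in a layer at least as high as that of $y_q$. In both cases $H_2$ has a vertex $b_q$ with $\tau(b_q)\ge t$ and $\operatorname{dist}(q,b_q)\le\Delta_q$.

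Apply Lemma 3.6 to $a_q$ and $b_q$, which are at most $2\Delta_q$ apart. It gives a facility open in period $t$ within $621\Delta_q$ of $q$.

Moving all clients to their centers costs at most $4C$. By (1), the assignment cost is therefore at most $4C+1242\Psi+621\cdot48C$. With Lemma 3.5, the total is at most

$$12892Z+29812C+1242(36Z+360C)=57604Z+476932C.\qquad■$$

## 4 The Problem with Writes

We now allow arbitrary $M_t\ge0$. We use the following result of [23]: ConFL, with arbitrary opening costs, arbitrary nonnegative demands and any $M\ge1$, has a deterministic polynomial-time 8.55-approximation algorithm.

For $s<s'$ and $u,u'\in V$, the *block* from $(u,s)$ to $(u',s')$ is the instance on periods $s+1,\dots,s'$ that starts from a single copy at $u$. It carries the additional charge $c(u',F_{s'})$ for delivering a copy to $u'$ at the end.

Solutions to a chain of blocks from $(v,0)$ to layer $T$ combine into a solution of no greater total cost: add each delivery path to the next set $R_t$. We use two kinds of blocks.

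A *short* block has a single period $t$. Its auxiliary instance is the ConFL instance of that period, with parameter $M_t+1$ and one extra unit of demand at each of $u$ and $u'$. A ConFL solution gives a block solution of no greater cost. Take $R_t$ to be its Steiner tree together with a shortest path from $u$ to an open facility.

A *quiet* block is one with $\sum_{t=s+1}^{s'}M_t\le4$. Its auxiliary instance is read-only. We set every $M_t$ to 0 and append a period with no demand, in which only $u'$ can be opened, at cost 0.

In a solution of this read-only instance, the union of the sets $R_t$ connects every facility ever opened to $u$. A tree inside this union can serve as $S_t$ in every period. This gives a block solution costing at most five times as much.

**Lemma 4.1** *There is a chain of short and quiet blocks from $(v,0)$ to layer $T$ whose auxiliary instances have optimal values summing to at most $3\cdot OPT$.*

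**Proof:** Fix an optimal solution. Let $\sigma_t=c(S_t)$ and $\sigma_0=0$. Call period $t$ *busy* if $M_t\ge1$. Cut the horizon at $0$, at $T$, and immediately before and after each busy period.

Divide each maximal run of other periods into consecutive groups, completing a group as soon as its $M_t$ sum to at least 1. Every group has sum less than 2, and only the last group of a run can be incomplete. In each complete group, cut immediately after a period $s$ that minimizes $\sigma_s$. Then

$$\sigma_s\le\sum_{t\text{ in the group}}M_t\sigma_t.\tag{3}$$

At a cut $s<T$, let $u_s$ be a vertex of $F_s$ nearest to $F_{s+1}$. Then $c(u_s,F_{s+1})\le c(R_{s+1})$. Choose any $u_T\in F_T$. These vertices define the chain, and all delivery charges are 0 if we use the optimal sets $F_t$.

Treat each busy period $t$ as a short block. In its auxiliary instance, $(F_t,S_t)$ costs at most $\sigma_t$ more than the optimum pays in period $t$.

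Every other block meets at most two groups, so it is quiet. Suppose it starts at cut $s$. Adding $S_s$ to $R_{s+1}$ lets the optimal solution start from $u_s$ alone, at an extra cost of $\sigma_s$.

Thus $\sigma_t$ is added at most twice for a busy period, where $\sigma_t\le M_t\sigma_t$. It is added at most once for the chosen period of a complete group, where (3) applies. The additions total at most $2\sum_tM_t\sigma_t\le2\cdot OPT$. ■

**Theorem 4.2** *DConFL, with edge costs and copying price fixed over time, has a deterministic polynomial-time $\beta$-approximation algorithm, where $\beta=15\beta_0$.*

**Proof:** There are $O(n^2T^2)$ short and quiet blocks. Solve their auxiliary instances by the algorithm of [23] and by Theorem 3.8, respectively. Each resulting block solution costs at most $5\beta_0$ times the auxiliary optimum. A shortest-path computation on the pairs $(u,s)$ finds the cheapest chain of these solutions. Lemma 4.1 bounds its cost. ■

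## 5 Generalization to Memory Capacities

Suppose there are several objects, each with its own DConFL instance on the same vertices and periods. They are coupled by $K\ge1$ constraints $g_a\le1$. Each $g_a$ is a nonnegative linear function of the indicators recording which objects are stored at which vertices in which periods. Assume the constraints can be met, and let $OPT$ be the least total cost of meeting them.

**Theorem 5.1** *In deterministic polynomial time we can find a list of solutions whose average cost is at most $10\beta\cdot OPT$, and on which each $g_a$ has average at most $5\beta$.*

**Proof:** We use multiplicative weights [2]. Suppose $\Lambda\ge OPT$ and $\Lambda>0$. Let $g_0$ be the total cost divided by $\Lambda$, and put $N=K+1$. Start with weights $\pi_a=1$ for $a=0,\dots,K$.

In each round, let $p_a=\pi_a/\sum_{a'}\pi_{a'}$ and consider minimizing $\sum_a(p_a+1/N)g_a$ without the constraints. Up to scaling, this is one DConFL instance per object, with increased opening costs. Its optimum is at most 2.

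Theorem 4.2 therefore gives a solution with $\sum_ap_ag_a\le2\beta$ and with every $g_a\le w:=2\beta N$. Add it to the list, and multiply each $\pi_a$ by $1+g_a/w$.

In each round, the sum of the weights grows by a factor of at most $1+1/N$. The weight $\pi_a$ grows by a factor of at least $2^{g_a/w}$. After $L=\lceil N\log_2N\rceil$ rounds, the average of $g_a$ is thus at most

$$\frac wL\big(\log_2N+L\log_2(1+1/N)\big)\le5\beta.$$

Try powers of 2 for $\Lambda$, and keep the smallest for which these bounds hold. Polynomially many values suffice. If $OPT>0$, the value kept is at most $2\cdot OPT$. If $OPT=0$, a sufficiently small $\Lambda$ forces every listed solution to have cost 0. ■

For one object with constraints $|F_t|\le k_t$, this treats a dynamic version of the connected $k$-median problem of [23]. A random solution from the list opens $O(k_t)$ facilities in period $t$ in expectation.

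**Theorem 5.2** *Suppose the objects have unit size, vertex $i$ may hold at most $U_i^t$ of them in period $t$, and the instance is feasible. With probability at least $1/2$, a randomized polynomial-time algorithm returns a solution of cost at most $40\beta\cdot OPT$ that stores at most $30\beta U_i^t+\log_2(4nT)$ objects at $i$ in period $t$, for all $i$ and $t$.*

**Proof:** Enforce zero capacities by infinite opening costs, and apply Theorem 5.1 to the other capacities. For each object independently, take its placement from a uniformly random member of the list.

The load at $(i,t)$ is a sum of independent indicators with mean at most $5\beta U_i^t$. By the Chernoff bound, such a sum reaches $\theta$ with probability at most $2^{-\theta}$ whenever $\theta$ is at least six times its mean. So some load exceeds the stated bound with probability at most $1/4$. By Markov's inequality, the cost exceeds its bound with probability at most $1/4$. ■
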